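# An Exact Characterization of Local Solution Mappings with Applications to Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local solution mapping of a parametric nonlinear program is piecewise smooth under the Mangasarian–Fromovitz constraint qualification (MFCQ), the strong second-order sufficient condition (SSOSC) and the constant rank constraint qualification (CRCQ). This fact underlies recent second-order optimality conditions for bilevel programs with nonunique lower-level multipliers. We determine exactly which mappings arise in this way. For every $1\le k\le\infty$, a mapping is a block of the solution mapping of such a program with $C^{k+1}$ data if and only if its components are locally finite max–min combinations of $C^k$ functions. Every such mapping is already produced by a strongly convex program of the same smoothness whose only constraints are nonnegativity constraints. Hence nonuniqueness of the multipliers can always be removed by adding variables. For $C^2$ data the class consists of all piecewise $C^1$ mappings, which gives an exact converse to the theorem of Ralph and Dempe. For smoother data it is strictly smaller than the class of piecewise $C^k$ mappings. As an application, every bilevel program whose lower level satisfies the three conditions has a lifting whose first-order reformulation detects bi-local solutions exactly.

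## 1 Introduction

The regularity of solution mappings is a central subject of parametric optimization. It is especially important in bilevel programming, where substituting the lower-level solution into the upper level gives a nonsmooth problem in the upper-level variable alone. The tools available for that problem depend on the kinds of nonsmoothness that a solution mapping can have.

We study parametric programs of the form
$$
(P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le 0,
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $f,h,g$ are of class $C^{k+1}$ with values in $\mathbb R$, $\mathbb R^r$ and $\mathbb R^s$, respectively.

Much is known about the properties of their solutions. Under the SSOSC and the linear independence constraint qualification (LICQ), the local solution and its unique multiplier are Lipschitz continuous [16]. If the LICQ is relaxed to the MFCQ, the solution remains locally unique and continuous [8], but Lipschitz continuity may fail [17]. Ralph and Dempe [15] and Liu [10] proved that adding the CRCQ makes the solution piecewise $C^1$, although the multipliers may be nonunique. Recently, Liu, Xu and Zhang [12] showed that for $C^3$ data it is piecewise $C^2$ and therefore second-order gph-regular. This led them to two levels of optimality theory for bilevel programs. Under the MFCQ, SSOSC and CRCQ, their conditions involve directional derivatives of the solution mapping. Under the SSOSC and LICQ, the conditions can be written through the lower-level KKT system.

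Two questions arise from this theory. Do nonunique multipliers produce any solution mappings that cannot be produced under the LICQ? Does every piecewise $C^2$ mapping occur? In both questions we allow auxiliary lower-level variables, since the upper level is free to ignore them.

The closest earlier results belong to inverse parametric optimization. Baes, Diehl and Necoara [1] obtained continuous control laws from parametric convex programs. Hempel, Goulart and Lygeros [7] represented differences of convex functions, including piecewise affine functions, as linear images of solutions of parametric convex programs. Those constructions do not in general provide smooth data satisfying the LICQ. Max–min representations, which appear in our answer, are classical for piecewise affine functions [2, 14]. For nonlinear pieces they are more delicate: Lai, Lim and Ren [9] recently disproved the Pierce–Birkhoff conjecture with a piecewise quadratic function that is not a max–min of polynomials.

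We answer both questions in the negative by giving an exact characterization (Theorem 3.5). With $C^{k+1}$ data, the two sets of assumptions produce the same mappings, namely the local max–min combinations of $C^k$ functions. These are also the mappings built locally from $C^k$ mappings and the absolute value, which were studied by Griewank and Walther [5, 6]. We prove that this class contains every piecewise $C^1$ mapping when $k=1$. For each $k\ge2$ it omits some piecewise $C^k$ mappings. Thus the conclusion of [15] is best possible for $C^2$ data, while the piecewise $C^2$ property used in [12] can be strictly strengthened. To our knowledge, neither the characterization nor the representation of general piecewise $C^1$ functions has appeared before.

Our main application concerns the bi-local solutions of [11, 12]. When the lower-level multipliers are nonunique, the KKT reformulation of a bilevel program can have spurious local solutions [3]. Under the MFCQ, SSOSC and CRCQ, we replace the lower level locally by a strongly convex one for which this does not happen. The replacement does not depend on the upper level. It preserves the smoothness of the data, the second-order growth condition and the metric subregularity constraint qualification (MSCQ).

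The analysis has two main steps. First, each smooth piece of the solution mapping solves a perturbed problem for which the CRCQ still holds. This gives an error bound, and then an explicit max–min formula. Second, any max–min expression can be evaluated exactly by a strongly convex program. A Legendre transform recovers the derivative that a direct construction would lose.

Section 2 compares max–min mappings with piecewise smooth mappings. Section 3 proves the characterization and estimates the number of auxiliary variables. Section 4 treats the bilevel problem, and Section 5 contains concluding remarks.

## 2 Preliminaries and preliminary results

Throughout, $k\in\{1,2,\dots\}\cup\{\infty\}$, with $\infty+1=\infty$. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, applied componentwise to vectors. The Euclidean norm is $\|\cdot\|$, and $d(x,B)$ is the distance from $x$ to $B$. The symbol $\mathcal J$ denotes a Jacobian, and $C_c^k(\mathbb R^n)$ denotes the $C^k$ functions with compact support.

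**Definition 2.1 (Piecewise smooth mappings).** Let $U\subseteq\mathbb R^n$ be open. A continuous mapping $\varphi:U\to\mathbb R^m$ is of class $PC^k$ if every point of $U$ has a neighborhood on which
$$\varphi(x)\in\{\varphi^1(x),\dots,\varphi^N(x)\}$$
for finitely many $C^k$ mappings $\varphi^1,\dots,\varphi^N$. These mappings are called pieces of $\varphi$.

**Definition 2.2 (Max–min mappings).** A function $\varphi:U\to\mathbb R$ is of class $MC^k$ if every point of $U$ has a neighborhood on which
$$
\varphi=\max_i\min_j\varphi_{ij}\tag{2.1}
$$
for finitely many $C^k$ functions $\varphi_{ij}$. A mapping is of class $MC^k$ if all its components are.

Every $MC^k$ mapping is locally Lipschitz continuous and of class $PC^k$. We begin with its elementary calculus.

**Proposition 2.3.**

(i) *On a fixed open set, the functions of the form (2.1) are exactly the functions $\max_i a_i-\max_j b_j$ with finitely many $C^k$ functions $a_i,b_j$. They form a vector space closed under $\max$ and $\min$.*

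(ii) *A composition of $MC^k$ mappings is of class $MC^k$.*

*Proof.* (i) A sum of two finite maxima is a finite maximum, so the differences of maxima form a vector space. The identity
$$\max\{A-B,A'-B'\}=\max\{A+B',A'+B\}-(B+B')$$
shows that this space is closed under $\max$, and hence under $\min$. It therefore contains every function (2.1). Conversely, $\max_i a_i-\max_j b_j=\max_i\min_j(a_i-b_j)$.

(ii) Let $\varphi$ be of class $MC^k$ near $x^*$, and let $\psi$ be a scalar $MC^k$ function near $\varphi(x^*)$. Let $L$ be a local Lipschitz constant of $\psi$ for the $l_1$-norm. Take pieces $\varphi^j$ of $\varphi$ near $x^*$, discarding those with $\varphi^j(x^*)\ne\varphi(x^*)$. Near $x^*$,
$$
\psi\circ\varphi=\max_j\big\{\psi\circ\varphi^j-L\|\varphi-\varphi^j\|_1\big\}.
$$
Indeed, each term is at most $\psi\circ\varphi$, with equality where $\varphi^j=\varphi$. The right side is of class $MC^k$ by (i). ∎

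Consequently, the $MC^k$ mappings are exactly those that can be evaluated locally by finitely many $C^k$ operations and absolute values. For $k=1$ this is no restriction on a piecewise smooth mapping.

**Theorem 2.4.** *Every $PC^1$ mapping is of class $MC^1$.*

*Proof.* It suffices to treat a scalar function $\varphi$ with $C^1$ pieces $\varphi^1,\dots,\varphi^N$ on a neighborhood of a closed ball $D$. Let $\omega$ be a common modulus of continuity on $D$ of the gradients $\nabla(\varphi^p-\varphi^q)$. We take $\omega$ continuous and nondecreasing, with $\omega(0)=0$.

Partition $D$ into finitely many nonempty cells according to the active set $\{p:\varphi^p(x)=\varphi(x)\}$ and the signs of all differences $\varphi^p(x)-\varphi^q(x)$. For each cell $A$, fix an index $p(A)$ with $\varphi=\varphi^{p(A)}$ on $A$. As in the piecewise affine case [14], we seek for each pair of cells $A,B$ a $C^1$ function $\varphi_{AB}$ such that
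$$
\varphi_{AB}\ge\varphi\ \text{ on }A,\qquad \varphi_{AB}\le\varphi\ \text{ on }B.\tag{2.2}
$$
This gives $\varphi=\max_A\min_B\varphi_{AB}$ on $D$. Indeed, at a point $x$ of a cell $C$ we have $\min_B\varphi_{CB}(x)\ge\varphi(x)$, while $\min_B\varphi_{AB}(x)\le\varphi_{AC}(x)\le\varphi(x)$ for every $A$.

Fix $A$ and $B$. Let $S$ be the sum of $\varphi^p-\varphi^q$ over all ordered pairs $(p,q)$ for which this difference is nonnegative on $A$ and nonpositive on $B$. We claim that
$$
\varphi(a)-\varphi^{p(B)}(a)\le S(a)+N\|a-b\|\,\omega(\|a-b\|)\qquad(a\in A,\ b\in B).\tag{2.3}
$$
The closed sets $Z_p=\{x\in[a,b]:\varphi(x)=\varphi^p(x)\}$ cover the connected segment $[a,b]$. Hence there are distinct indices $p(B)=p_0,p_1,\dots,p_l=p(A)$ such that consecutive sets $Z_{p_\nu}$ intersect. Each function $\delta_\nu=\varphi^{p_\nu}-\varphi^{p_{\nu-1}}$ then vanishes somewhere on $[a,b]$, and the left side of (2.3) equals $\sum_\nu\delta_\nu(a)$.

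If $\delta_\nu(a)\delta_\nu(b)\le0$, then one of $\pm\delta_\nu$ is a term of $S$, and its value at $a$ is $|\delta_\nu(a)|$. Different indices $\nu$ give different terms, and all terms of $S$ are nonnegative at $a$. These indices therefore contribute at most $S(a)$ in total.

If $\delta_\nu(a)\delta_\nu(b)>0$, then $\delta_\nu$ has the same strict sign at both endpoints and vanishes between them. Its restriction to the segment has an interior extremum, at which its derivative is zero. Its derivative in the unit direction of the segment is thus bounded in absolute value by $\omega(\|a-b\|)$ throughout the segment. Since $\delta_\nu$ has a zero there,
$$|\delta_\nu(a)|\le\|a-b\|\,\omega(\|a-b\|).$$
This proves (2.3). Taking the infimum over $b\in B$, we may replace $\|a-b\|$ by $d(a,B)$ in that inequality.

The regularized distance theorem [18, Chapter VI, Theorem 2] provides a function $\Delta$ and a constant $c$ such that $d(\cdot,B)\le\Delta\le c\,d(\cdot,B)$ and $\Delta$ is $C^\infty$ with bounded gradient outside $\overline B$. Put
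$$\theta(x)=N\int_0^{2\Delta(x)}\omega(t)\,dt.$$
As $d(x,B)\downarrow0$, we have $\theta(x)=o(d(x,B))$ and $\nabla\theta(x)=2N\omega(2\Delta(x))\nabla\Delta(x)\to0$. Thus $\theta$ is $C^1$ on $\mathbb R^n$ and vanishes on $B$. Moreover,
$$\theta\ge N\Delta\,\omega(\Delta)\ge N\,d(\cdot,B)\,\omega(d(\cdot,B)).$$
By (2.3) and the inequality $S\le0$ on $B$, the function $\varphi_{AB}=\varphi^{p(B)}+S+\theta$ satisfies (2.2). ∎

A $C^k$ function $\gamma(x)$ minimizes $(u-\gamma(x))^2$ with respect to $u$, but this objective need only be $C^k$. The next lemma supplies an objective with one more derivative. Its proof combines a Legendre transform with mollification at a variable scale, a standard device in extension theorems.

**Lemma 2.5.** *For every $\gamma\in C_c^k(\mathbb R^n)$ there is $E\in C^{k+1}(\mathbb R^n\times\mathbb R)$ such that, for all $(x,u)$,*
$$
\partial_u^2E(x,u)\ge\tfrac12,\qquad E(x,\gamma(x))=\partial_uE(x,\gamma(x))=0.
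$$
*In particular, $E(x,u)\ge\frac14(u-\gamma(x))^2$.*

*Proof.* Fix $\eta\in C_c^\infty(\mathbb R^n)$ with $\int\eta=1$. For $\tau>0$ define
$$
\Gamma(x,p)=p\int\gamma(x+\tau pv)\eta(v)\,dv,\qquad (x,p)\in\mathbb R^n\times\mathbb R.
$$
Let $\tilde\eta=\eta-\operatorname{div}(v\eta)$, so that $\int\tilde\eta=1$. Differentiating and integrating by parts in $v$ gives
$$
\nabla_x\Gamma=-\frac1\tau\int\gamma(x+\tau pv)\nabla\eta(v)\,dv,\qquad
\partial_p\Gamma=\int\gamma(x+\tau pv)\tilde\eta(v)\,dv.
$$
Both expressions are $C^k$, so $\Gamma$ is $C^{k+1}$. Furthermore, $\Gamma(x,0)=0$, $\partial_p\Gamma(x,0)=\gamma(x)$, and
$$
|\partial_p^2\Gamma|\le\tau\sup\|\nabla\gamma\|\int\|v\|\,|\tilde\eta(v)|\,dv.
$$
Choose $\tau$ so that this bound is at most $\frac12$. Then $p\mapsto p+\partial_p\Gamma(x,p)$ is a bijection of $\mathbb R$ with derivative in $[\frac12,\frac32]$. Its inverse $P(x,u)$ is jointly $C^k$ by the implicit function theorem. Define
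$$
E(x,u)=uP(x,u)-\tfrac12P(x,u)^2-\Gamma(x,P(x,u)).
$$
The chain rule gives $\partial_uE=P$ and $\nabla_xE=-(\nabla_x\Gamma)(x,P)$. These are $C^k$, so $E$ is $C^{k+1}$. Finally, $\partial_u^2E=\partial_uP\ge\frac23$ and $P(x,\gamma(x))=0$, which give the stated properties. ∎

The following examples show that Theorem 2.4 fails for every $k\ge2$.

**Example 2.6.** Let $2\le k<\infty$. Choose $\gamma\in C_c^{k-1}(\mathbb R)$ with $\gamma(0)=0$ such that $\gamma$ is not $C^k$ on any subinterval of $(-1,1)$. A cut-off $(k-1)$-fold primitive of a continuous nowhere differentiable function will do. Let $E\in C^k(\mathbb R^2)$ be given by Lemma 2.5, and set
$$
\varphi(x_1,x_2)=\begin{cases}E(x_1,x_2),&x_2\ge\gamma(x_1),\\0,&x_2<\gamma(x_1).\end{cases}
$$
This is a $PC^k$ function with the two pieces $E$ and $0$. We show that it is not of class $MC^k$ near the origin.

Suppose that (2.1) holds near the origin. By shrinking an interval finitely many times, we find an open interval close to $0$ on which each function $t\mapsto\varphi_{ij}(t,\gamma(t))$ is either identically zero or nowhere zero. Fix $t$ in this interval, and put $c=(t,\gamma(t))$ and $e=(0,1)$. If $\varphi_{ij}(c)=0$, then $\partial_2\varphi_{ij}(c)=0$, since otherwise the implicit function theorem would make $\gamma$ of class $C^k$ near $t$.

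It follows that every quotient $\varphi_{ij}(c+\tau e)/\tau^2$ has a two-sided limit in $[-\infty,\infty]$ as $\tau\to0$. By (2.1), so does $\varphi(c+\tau e)/\tau^2$. This is impossible, because the last quotient is at least $\frac14$ for $\tau>0$ and is zero for $\tau<0$.

**Example 2.7.** Lai, Lim and Ren [9, Propositions 3 and 6] constructed a continuous function $\varphi:\mathbb R^{30}\to\mathbb R$ that is positively homogeneous of degree two and has finitely many quadratic forms as pieces. It has the following property. For every finite family of polynomials of degree at most two, there are points $x^+$ and $x^-$ at which each polynomial has the same sign, while $\varphi(x^+)>0=\varphi(x^-)$.

The scaling argument of [9, Lemma 4] also shows that this $PC^\infty$ function is not of class $MC^2$ near the origin. If (2.1) held there with $C^2$ functions, then for every $x$,
$$
\varphi(x)=\max_i\min_j\lim_{t\downarrow0}t^{-2}\varphi_{ij}(tx).
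$$
By Taylor's formula, each limit exists in $[-\infty,\infty]$, and its sign is determined by the signs of $\varphi_{ij}(0)$, $\nabla\varphi_{ij}(0)^Tx$ and $x^T\nabla^2\varphi_{ij}(0)x$. These finitely many signs would determine the sign of $\varphi(x)$, a contradiction.

## 3 Characterization of local solution mappings

In this section we identify the solution mappings of $(P_x)$ with the $MC^k$ mappings. Assume that $f,g,h$ are $C^{k+1}$ near $(x^*,y^*)$, and let
$$\mathcal L(x;y,\mu,\xi)=f(x,y)+\mu^Th(x,y)+\xi^Tg(x,y).$$
A point $y$ is a KKT point of $(P_x)$ if some multiplier $(\mu,\xi)$ satisfies
$$
\nabla_y\mathcal L(x;y,\mu,\xi)=0,\qquad h(x,y)=0,\qquad 0\le\xi\perp g(x,y)\le0.
$$
Let $y^*$ be a KKT point of $(P_{x^*})$, with multiplier set $\Lambda^*$ and active set $I^*=\{i:g_i(x^*,y^*)=0\}$. We use the following assumptions. Derivatives are evaluated at $(x^*,y^*)$ unless indicated otherwise.

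- **(A1)** MFCQ: $\mathcal J_yh$ has full row rank, and some $d$ satisfies $\mathcal J_yh\,d=0$ and $\nabla_yg_i^Td<0$ for all $i\in I^*$.
- **(A2)** SSOSC: for every $(\mu,\xi)\in\Lambda^*$, the matrix $\nabla^2_{yy}\mathcal L(x^*;y^*,\mu,\xi)$ is positive definite on $\{d:\mathcal J_yh\,d=0,\ \nabla_yg_i^Td=0\text{ whenever }\xi_i>0\}$.
- **(A3)** CRCQ: every subfamily of $\{\nabla_yh_j(x,y)\}_{j\in[r]}\cup\{\nabla_yg_i(x,y)\}_{i\in I^*}$ has constant rank for $(x,y)$ near $(x^*,y^*)$.
- **(A4)** LICQ: the family in (A3) is linearly independent at $(x^*,y^*)$.

Assumption (A4) implies (A1) and (A3). The next lemma combines Kojima's strong stability theorem [8, Theorem 7.2] with [15, Theorems 1 and 2].

**Lemma 3.1.** *Suppose that the data are $C^2$ and that (A1)–(A3) hold. There are neighborhoods $U$ of $x^*$ and $V$ of $y^*$, and a Lipschitz mapping $y(\cdot):U\to V$, such that $y(x)$ is the only KKT point and the only local solution of $(P_x)$ in $V$ for every $x\in U$.*

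We call $y(\cdot)$ the local solution mapping. Its pieces are obtained by the usual active set construction [13, 15]. Let $\mathcal B$ be the family of sets $I\subseteq I^*$ with the following two properties:

- the gradients $\{\nabla_yh_j\}_{j\in[r]}\cup\{\nabla_yg_i\}_{i\in I}$ are linearly independent;
- some $(\mu,\xi)\in\Lambda^*$ has $\xi_i=0$ for all $i\notin I$.

For $I\in\mathcal B$ this multiplier is unique. Together with $(x^*,y^*)$, it solves
$$
\nabla_y\mathcal L(x;y,\mu,\xi)=0,\quad h(x,y)=0,\quad g_i(x,y)=0\ (i\in I),\quad \xi_i=0\ (i\notin I).\tag{3.1}
$$
By (A2), the Hessian of the Lagrangian is positive definite on the null space of these independent constraint gradients. Hence the Jacobian of (3.1) with respect to $(y,\mu,\xi)$ is nonsingular, and (3.1) has a locally unique $C^k$ solution $(y^I(x),\mu^I(x),\xi^I(x))$. We measure its violation of the remaining KKT conditions by
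$$
\rho_I(x)=\max\big\{0,\ \ -\xi_i^I(x)\ (i\in I),\ \ g_i(x,y^I(x))\ (i\notin I)\big\}.
$$
Note that $\rho_I(x^*)=0$.

**Theorem 3.2 (Max–min formula).** *Suppose that (A1)–(A3) hold. There is $\kappa>0$ such that, for all $x$ near $x^*$,*
$$
y_j(x)=\max_{I\in\mathcal B}\big\{y^I_j(x)-\kappa\rho_I(x)\big\},\qquad j\in[m].\tag{3.2}
$$
*In particular, $y(\cdot)$ is of class $MC^k$ near $x^*$.*

*Proof.* The proof has two steps.

(1) We show that there is $\kappa>0$ such that
$$
\|y(x)-y^I(x)\|\le\kappa\rho_I(x)\tag{3.3}
$$
for all $I\in\mathcal B$ and all $x$ near $x^*$. Consider the problem with parameter $(x,a,b)$,
$$
\min_y\ f(x,y)-a^Ty\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le b.\tag{3.4}
$$
It satisfies (A1) and (A2) at $((x^*,0,0),y^*)$. It also satisfies (A3), because its constraint gradients do not depend on $(a,b)$. Let $\tilde y(x,a,b)$ be the Lipschitz mapping provided by Lemma 3.1. Then $y(x)=\tilde y(x,0,0)$ near $x^*$.

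For $I\in\mathcal B$, put
$$
a(x)=\mathcal J_yg(x,y^I(x))^T\big(\xi^I(x)_+-\xi^I(x)\big),\qquad b(x)=g(x,y^I(x))_+.
$$
There is a constant $c$ with $\|(a(x),b(x))\|\le c\rho_I(x)$ near $x^*$. The point $y^I(x)$ is feasible for (3.4) at the parameter $(x,a(x),b(x))$. It satisfies the stationarity equation with multiplier $(\mu^I(x),\xi^I(x)_+)$. Complementarity also holds: if $\xi_i^I(x)>0$, then $i\in I$, so $g_i(x,y^I(x))=0=b_i(x)$.

Thus $y^I(x)$ is a KKT point of (3.4). As $x\to x^*$, it tends to $y^*$ and the parameter tends to $(x^*,0,0)$. Local uniqueness gives $y^I(x)=\tilde y(x,a(x),b(x))$, and (3.3) follows from the Lipschitz continuity of $\tilde y$.

(2) We show that for each $x$ near $x^*$, some $I\in\mathcal B$ has $\rho_I(x)=0$. Suppose that this fails along a sequence $x^\nu\to x^*$. At $y(x^\nu)$, choose a multiplier $(\mu^\nu,\xi^\nu)$ for which the support of $\xi^\nu$ is minimal. After passing to a subsequence, this support is a fixed set $I\subseteq I^*$, and $\mathcal J_yh(x^\nu,y(x^\nu))$ has full row rank.

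The gradients of $h$ and of $g_i$, $i\in I$, are linearly independent at $(x^\nu,y(x^\nu))$. Otherwise, a linear relation among them would involve some $g_i$, and adding a suitable multiple of that relation to the multiplier would reduce its support. By (A3), these gradients are also independent at $(x^*,y^*)$.

The stationarity equation now shows that $(\mu^\nu,\xi^\nu)$ converges to an element of $\Lambda^*$ whose inequality part vanishes outside $I$. Hence $I\in\mathcal B$. By local uniqueness in (3.1), for large $\nu$,
$$(y(x^\nu),\mu^\nu,\xi^\nu)=(y^I(x^\nu),\mu^I(x^\nu),\xi^I(x^\nu)).$$
This gives $\rho_I(x^\nu)=0$, a contradiction.

By (3.3), each term on the right of (3.2) is at most $y_j(x)$. By step (2) and (3.3), one term equals $y_j(x)$. Each term is a minimum of $s+1$ functions of class $C^k$, which completes the proof. ∎

We turn to the converse. An *$(N,T)$-expression* is a mapping on $\mathbb R^n$ computed from $N$ functions in $C_c^k(\mathbb R^n)$ by affine operations with constant coefficients and $T$ evaluations of $t\mapsto t_+$. Intermediate results may be reused. Since
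$$\max\{a,b\}=a+(b-a)_+,\qquad\min\{a,b\}=a-(a-b)_+,$$
each binary maximum or minimum costs one evaluation.

The following construction adds one small quadratic term for each evaluation. Similar terms with decreasing weights were used by Fearnley et al. [4] to simulate piecewise linear circuits in a complexity reduction. Here we need exact evaluation and strong convexity in all decision variables together.

**Proposition 3.3.** *Let $\varphi:\mathbb R^n\to\mathbb R^m$ be an $(N,T)$-expression, and let $l=N+2T$. There are $\hat f\in C^{k+1}(\mathbb R^n\times\mathbb R^m\times\mathbb R^l)$ and $\sigma>0$ such that $\nabla^2_{(y,z)}\hat f\succeq\sigma I$ everywhere and, for every $x$, the unique solution of*
$$
(\widehat P_x)\qquad\min_{y,z}\ \hat f(x,y,z)\quad\text{s.t.}\quad z\ge0
$$
*has $y$-block $\varphi(x)$.*

*Proof.* Call a pair consisting of a $C^{k+1}$ function $\Theta(x,z)$ and a mapping $z(x)\ge0$ admissible if, for some $\sigma>0$,
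$$
\nabla^2_{zz}\Theta\succeq\sigma I\ \text{ everywhere},\qquad \Theta(x,z)\ge0\ \text{ for }z\ge0,\qquad\Theta(x,z(x))=0.
$$
We build admissible pairs inductively, so that every quantity computed so far is an affine function of $z(x)$.

Let $\gamma_1,\dots,\gamma_N$ be the inputs of the expression. Take the corresponding functions $E_i$ from Lemma 2.5 and a constant $C\ge\max_i\sup|\gamma_i|$. The initial pair is
$$\Theta(x,z)=\sum_{i=1}^NE_i(x,z_i-C),\qquad z_i(x)=\gamma_i(x)+C.$$

Suppose that the next evaluation is $\ell(z(x))_+$, where $\ell$ is affine. Introduce two variables $\alpha,\beta$, and for $\varepsilon>0$ set
$$
\Theta^+(x,z,\alpha,\beta)=\Theta(x,z)+\varepsilon\Big[\tfrac12(\alpha-\beta-\ell(z))^2+\alpha\beta\Big].
$$
This function is nonnegative for $z,\alpha,\beta\ge0$. It vanishes at
$$z=z(x),\qquad\alpha=\ell(z(x))_+,\qquad\beta=(-\ell(z(x)))_+.$$
Expanding the square gives
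$$
\Theta^+=\Big[\Theta-\tfrac\varepsilon2\ell(z)^2\Big]+\tfrac\varepsilon2(\alpha-\ell(z))^2+\tfrac\varepsilon2(\beta+\ell(z))^2.
$$
Choose $\varepsilon$ with $\varepsilon\|\nabla\ell\|^2<\sigma$. In the affine coordinates $(z,\alpha-\ell(z),\beta+\ell(z))$, the Hessian of $\Theta^+$ is then block diagonal and uniformly positive definite. Thus the enlarged pair is admissible, and the new quantity is one of its coordinates.

After $T$ steps we have an admissible pair with $l$ variables and $\varphi(x)=Az(x)+c$ for a constant matrix $A$ and vector $c$. Put
$$\hat f(x,y,z)=\Theta(x,z)+\tfrac12\|y-Az-c\|^2.$$
The coordinates $(y-Az-c,z)$ show that its Hessian in $(y,z)$ is uniformly positive definite. The function $\hat f$ is nonnegative on the feasible set and vanishes at $(\varphi(x),z(x))$, which is therefore the unique solution. ∎

Problem $(\widehat P_x)$ satisfies the LICQ at every feasible point and the SSOSC at every solution.

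**Definition 3.4 (Realization).** Consider a parametric program with variable $(y,z)\in\mathbb R^m\times\mathbb R^l$, $l\ge0$, that satisfies (A1)–(A3) at a KKT point for the parameter $x^*$. It *realizes* a mapping $\varphi$ at $x^*$ if the $y$-block of its local solution mapping equals $\varphi$ near $x^*$.

**Theorem 3.5 (Characterization).** *Let $1\le k\le\infty$, and let $\varphi$ be an $\mathbb R^m$-valued mapping defined near $x^*$. The following are equivalent.*

(i) *$\varphi$ is realized at $x^*$ by a program with $C^{k+1}$ data satisfying the MFCQ, SSOSC and CRCQ.*

(ii) *$\varphi$ is realized at $x^*$ by a program with $C^{k+1}$ data satisfying the SSOSC and LICQ.*

(iii) *$\varphi$ is realized at $x^*$ by a program $(\widehat P_x)$ whose objective is $C^{k+1}$ and strongly convex in $(y,z)$, uniformly in $x$.*

(iv) *$\varphi$ is of class $MC^k$ near $x^*$.*

*Moreover, if $\varphi$ is of class $MC^k$ on a neighborhood of a compact set $X$, then a single program as in (iii) realizes $\varphi$ at every point of $X$.*

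*Proof.* The implications (iii)⇒(ii)⇒(i) are immediate, and (i)⇒(iv) follows from Theorem 3.2. It remains to prove the last assertion, which gives (iv)⇒(iii) for $X=\{x^*\}$.

Cover $X$ by finitely many open sets on which all components of $\varphi$ have the form (2.1). Choose nonnegative functions $\chi_\nu\in C_c^\infty(\mathbb R^n)$, supported in these sets, whose sum is $1$ near $X$. Since
$$\chi_\nu\max_i\min_j\varphi_{ij}=\max_i\min_j(\chi_\nu\varphi_{ij}),$$
the mapping $\sum_\nu\chi_\nu\varphi$, extended by zero, is an $(N,T)$-expression for some $N$ and $T$. It agrees with $\varphi$ near $X$, so Proposition 3.3 applies. ∎

**Corollary 3.6.**

(i) *A mapping is realized by a program with $C^2$ data if and only if it is of class $PC^1$ near the reference point.*

(ii) *For each finite $k\ge2$, some $PC^k$ function of two variables with two pieces is realized at the origin by no program with $C^{k+1}$ data.*

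(iii) *Some piecewise quadratic function is realized at the origin by a program with $C^2$ data, but by no program with $C^3$ data.*

*Proof.* Combine Theorem 3.5 with Theorem 2.4 and Examples 2.6 and 2.7. ∎

The CRCQ cannot be omitted from Theorem 3.5(i), since under the MFCQ and SSOSC alone the solution need not be Lipschitz continuous [17].

Although nonunique multipliers produce no new mappings, they can reduce the number of variables needed. The next result quantifies this. Its part (ii) uses the epigraph construction of [7].

**Proposition 3.7.**

(i) *Under (A1)–(A3), the local solution mapping of $(P_x)$ is realized by a program as in Theorem 3.5(iii) with*
$$l\le3(m+s)|\mathcal B|\le3(m+s)2^s.$$

(ii) *Every $MC^\infty$ mapping is realized at each point by a program with $C^\infty$ data that satisfies (A1)–(A3) and has one auxiliary variable.*

(iii) *A program that satisfies (A2) and (A4) and realizes $\max\{x_1,\dots,x_n\}$ at the origin has at least $n-1$ variables.*

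*Proof.* (i) Formula (3.2) uses $m+s$ functions of class $C^k$ for each $I\in\mathcal B$. Multiply them by a cutoff function equal to $1$ near $x^*$. Each $\rho_I$ needs $s$ binary maxima, and the outer maxima need $m(|\mathcal B|-1)$ more. Thus Proposition 3.3 applies with $N,T\le(m+s)|\mathcal B|$.

(ii) By Proposition 2.3(i), each component is locally a difference of two maxima. Add to both terms the maxima subtracted in the other components. This gives $\varphi_j=\max_ia_{ji}-\max_ib_i$, with the same functions $b_i$ for all $j$. Consider
$$
\min_{y,v}\ \sum_{j=1}^m(y_j+v+C)^2+(v+C)^2\quad\text{s.t.}\quad a_{ji}(x)\le y_j+v,\quad b_i(x)\le v\quad\text{for all }i,j.
$$
The objective is strongly convex, the constraint gradients in $(y,v)$ are constant, and increasing $v$ is an MFCQ direction. The problem separates in the variables $y_j+v$ and $v$. For large $C$ and $x$ near the reference point, its solution is $v=\max_ib_i(x)$ and $y=\varphi(x)$.

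(iii) Apply the notation of (3.1) to the realizing program, writing $y\in\mathbb R^M$ for its whole variable. By (A4), the multiplier is unique, $I^*\in\mathcal B$, and $|I^*|\le M$. Let
$$D=\{d\in\mathbb R^n:\nabla\xi_i^{I^*}(0)^Td=0\ \text{ for all }i\in I^*\}.$$
Then $\dim D\ge n-M$. For $d\in D$, the derivative of $(y^{I^*},\mu^{I^*},\xi^{I^*})$ in direction $d$ solves the linearization of (3.1) for every $I\in\mathcal B$. These linear systems are nonsingular, so $\mathcal Jy^I(0)d$ does not depend on $I$.

Since the $y^I$ are pieces of the solution mapping, $t\mapsto y(td)$ is differentiable at $0$. In particular, $t\mapsto\max_i(td_i)$ is differentiable at $0$, which forces $d_1=\dots=d_n$. Hence $n-M\le\dim D\le1$. ∎

## 4 Lifting of the bilevel problem

We now apply the characterization to the bilevel program
$$
(BP)\qquad\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad H(x,y)=0,\quad G(x,y)\le0,\quad y\text{ solves }(P_x).
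$$
As in [12], let $f,g,h$ be $C^3$ and $F,G,H$ be $C^2$ near a point $(x^*,y^*)$ that satisfies the upper-level constraints. Assume (A1)–(A3).

Bi-local solutions [11] are defined through local solutions of the lower level. We need only the following description [12, Lemma 4.2]: under the present assumptions, $(x^*,y^*)$ is a bi-local solution of $(BP)$ if and only if $x^*$ is a local solution of
$$
(SP)\qquad\min_x\ F(x,y(x))\quad\text{s.t.}\quad H(x,y(x))=0,\quad G(x,y(x))\le0.
$$

### 4.1 An exact first-order reformulation

Fix a program $(\widehat P_x)$ with $C^3$ objective that realizes $y(\cdot)$ at $x^*$, as in Proposition 3.7(i). It is constructed from the lower-level data alone. Let $(\widehat{BP})$ be the bilevel program obtained from $(BP)$ by using $(\widehat P_x)$ as its lower level.

Write $w=(y,z,\zeta)$, where $\zeta$ is the multiplier of the constraint $z\ge0$. With the minimum taken componentwise, put
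$$
R(x,w)=\big(\nabla_y\hat f(x,y,z),\ \ \nabla_z\hat f(x,y,z)-\zeta,\ \ \min\{z,\zeta\}\big).
$$
The first-order reformulation of $(\widehat{BP})$ is
$$
(\widehat{FP})\qquad\min_{x,w}\ F(x,y)\quad\text{s.t.}\quad H(x,y)=0,\quad G(x,y)\le0,\quad R(x,w)=0.
$$
For $x$ near $x^*$, the equation $R(x,w)=0$ has exactly one solution $w(x)=(y(x),z(x),\zeta(x))$. We set $w^*=(y^*,z^*,\zeta^*)=w(x^*)$.

Let $\Omega_1$ and $\widehat\Omega_2$ be the feasible sets of $(SP)$ and $(\widehat{FP})$, and let $Q(x,y)=\|H(x,y)\|+\|G(x,y)_+\|$. The MSCQ for these two sets means that, for some constant $c$ and all points near the reference point,
$$
d(x,\Omega_1)\le c\,Q(x,y(x))\qquad\text{and}\qquad d((x,w),\widehat\Omega_2)\le c\big(Q(x,y)+\|R(x,w)\|\big),
$$
respectively. The second-order growth condition means that, at nearby feasible points, the objective exceeds its reference value by at least a fixed positive multiple of the squared distance to the reference point.

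**Theorem 4.1.** *Suppose that (A1)–(A3) hold. The following are equivalent.*

(i) *$(x^*,y^*)$ is a bi-local solution of $(BP)$.*

(ii) *$(x^*,y^*,z^*)$ is a local solution of $(\widehat{BP})$ in the classical sense.*

(iii) *$(x^*,w^*)$ is a local solution of $(\widehat{FP})$.*

*Moreover, the second-order growth conditions for $(SP)$, $(\widehat{BP})$ and $(\widehat{FP})$ at their reference points are equivalent. The MSCQ holds for $\Omega_1$ at $x^*$ if and only if it holds for $\widehat\Omega_2$ at $(x^*,w^*)$.*

*Proof.* By Lemma 3.1 and the identity $\zeta(x)=\nabla_z\hat f(x,y(x),z(x))$, the mapping $w(\cdot)$ is Lipschitz continuous near $x^*$. For $x$ near $x^*$, the feasible sets of $(\widehat{BP})$ and $(\widehat{FP})$ are the graphs over $\Omega_1$ of $(y(\cdot),z(\cdot))$ and $w(\cdot)$. Their projections onto $\Omega_1$ are bi-Lipschitz and preserve the objective value. This proves the assertions on local solutions and second-order growth.

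For the MSCQ, we first establish the error bound
$$
\|w-w(x)\|\le c_1\|R(x,w)\|\qquad\text{for }(x,w)\text{ near }(x^*,w^*).\tag{4.1}
$$
Put $v=\min\{z,\zeta\}$, $z'=z-v$ and $\zeta'=\zeta-v$. The vectors $z'$ and $\zeta'$ are nonnegative and complementary, as are $z(x)$ and $\zeta(x)$. Therefore
$$\langle\zeta'-\zeta(x),z'-z(x)\rangle\le0.$$
Since $\nabla\hat f$ is locally Lipschitz continuous, the vector $e=\nabla_{(y,z)}\hat f(x,y,z')-(0,\zeta')$ satisfies $\|e\|\le c_2\|R(x,w)\|$. With $u=(y-y(x),z'-z(x))$, strong convexity gives
$$
\sigma\|u\|^2\le\langle e,u\rangle+\langle\zeta'-\zeta(x),z'-z(x)\rangle\le\|e\|\,\|u\|.
$$
This bounds $y-y(x)$ and $z-z(x)$ by a multiple of $\|R(x,w)\|$. The second block of $R$ then gives the same kind of bound for $\zeta-\zeta(x)$, proving (4.1).

If the MSCQ holds for $\Omega_1$, the Lipschitz continuity of $w(\cdot)$ and $Q$ yields
$$
d((x,w),\widehat\Omega_2)\le\|w-w(x)\|+c_3\,d(x,\Omega_1)\le c_4\big(\|w-w(x)\|+Q(x,y)\big).
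$$
By (4.1), the MSCQ holds for $\widehat\Omega_2$. Conversely, the MSCQ for $\widehat\Omega_2$, applied at $w=w(x)$, gives
$$d(x,\Omega_1)\le d((x,w(x)),\widehat\Omega_2)\le c\,Q(x,y(x)).$$
This completes the proof. ∎

### 4.2 Consequences for second-order optimality conditions

Theorem 4.9 of [12] gives second-order conditions for $(SP)$ under (A1)–(A3) and the MSCQ for $\Omega_1$. Theorem 4.10 of [12] gives conditions through the first-order reformulation. It assumes $C^3$ lower-level data, the SSOSC, the LICQ, and the MSCQ for that reformulation.

By Theorem 4.1, whenever $(BP)$ satisfies the assumptions of the first result, $(\widehat{BP})$ satisfies those of the second. The conclusions on local optimality and growth transfer back to $(BP)$. Lemma 2.5 is what keeps the lifted data in $C^3$, as this transfer requires. The reduction is structural rather than computational, because $\hat f$ is built from the solutions of the systems (3.1), and there may be exponentially many of them.

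We can also identify the nonsmooth problems that occur as implicit reformulations.

**Corollary 4.2.** *Let $1\le k\le\infty$. A mapping $\varphi=(\varphi_F,\varphi_H,\varphi_G)$ coincides near $x^*$ with $(F,H,G)(x,y(x))$ for some bilevel program with $C^k$ upper-level data and $C^{k+1}$ lower-level data satisfying (A1)–(A3) if and only if $\varphi$ is of class $MC^k$ near $x^*$. In that case the upper-level data can be taken linear and the lower level of the form $(\widehat P_x)$.*

*Proof.* Necessity follows from Theorem 3.2 and Proposition 2.3(ii). For sufficiency, realize $\varphi$ by Theorem 3.5 and let $F,H,G$ be the corresponding coordinate blocks of $y$. ∎

In particular, every program with a $PC^1$ objective and $PC^1$ equality and inequality constraints is locally the implicit reformulation of a bilevel program with a strongly convex $C^2$ lower level.

The last example shows how the lifting removes a spurious solution.

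**Example 4.3.** Take the lower level of [12, Example 4.11],
$$
\min_y\ (y-2)^2\quad\text{s.t.}\quad x+y-1\le0,\quad -x+y-1\le0,
$$
at $(x^*,y^*)=(0,1)$. Assumptions (A1)–(A3) hold, the solution is $y(x)=1-|x|$, and $\Lambda^*=\{\xi\ge0:\xi_1+\xi_2=2\}$. Let $F(x,y)=y$, with no upper-level constraints. Then $x^*=0$ is a strict maximizer of $F(x,y(x))$, so $(0,1)$ is not a bi-local solution.

Nevertheless, $(x,y,\xi)=(0,1,(1,1))$ is a local solution of the original KKT reformulation. At every nearby feasible point both multipliers are positive. Both constraints are therefore active, which forces $(x,y)=(0,1)$.

The quadratic term used in Proposition 3.3 gives the lifted lower level
$$
\min_{y,z_1,z_2}\ \tfrac12(y+z_1+z_2-1)^2+\tfrac12(z_1-z_2-x)^2+z_1z_2\quad\text{s.t.}\quad z_1,z_2\ge0.
$$
Its Hessian in $(y,z)$ has the positive definite quadratic form $(d_y+d_1+d_2)^2+d_1^2+d_2^2$. Its solution and unique multiplier are
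$$
y(x)=1-|x|,\qquad z(x)=(x_+,(-x)_+),\qquad\zeta(x)=((-x)_+,x_+).
$$
The feasible set of $(\widehat{FP})$ is this Lipschitz curve, along which $F=1-|x|$. Hence $(\widehat{FP})$ has no local solution with $x=0$, in agreement with Theorem 4.1.

## 5 Conclusions

Up to auxiliary variables, the local solution mappings of $C^{k+1}$ programs satisfying the MFCQ, SSOSC and CRCQ are exactly the local max–min combinations of $C^k$ functions. Strongly convex programs with nonnegativity constraints produce the same class. It equals $PC^1$ when $k=1$ and is a proper subclass of $PC^k$ when $k\ge2$. For bilevel programs, this reduces the case of nonunique lower-level multipliers under these assumptions to the LICQ case, while preserving bi-local optimality, second-order growth and the MSCQ. Our upper bound on the number of auxiliary variables is exponential in the number of constraints, and our lower bound is linear. We do not know whether polynomially many always suffice.
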